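# When does a relaxed-inertial CGP algorithm produce exact zeros? A sharp local threshold for rescaled complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient projection (CGP) algorithms are often used to reconstruct sparse signals by solving $\min\{x,Dx+c\}=0$ on the nonnegative orthant, with $D$ symmetric positive semidefinite. We ask whether the iterates ever become sparse. We study the algorithm of Li and Wang, with inertial weight $t$, relaxation $\varpi$, backtracking factor $\rho\le 1/2$ and line search constant $s\le 1/4$, near a strictly complementary solution. The answer is governed by an explicit threshold $t_*=1-\varpi\rho+O(s)$. Suppose that $\|D\|$ is small and the starting point is near the solution, in an explicit cone. Then the support is identified in finitely many steps if $t>t_*$, while no spurious entry ever vanishes if $t<t_*$. For an explicit range of $\|D\|$, and $t$ above a slightly larger threshold, every nearby feasible start reaches the exact support. If the conjugate parameter is also truncated at zero, this support is retained, and the spurious entries of any run converging to the solution are $O(t^k)$. The published parameters have $t=0.35$ and $t_*\approx0.392$. For them we give a reconstruction problem whose solution has one nonzero entry while every reconstructed signal is fully dense.

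**Keywords:** Relaxed-inertial mechanism, conjugate gradient projection, support identification, complementarity problem, sparse signal reconstruction.

**2020 MSC:** 65K05, 65H10, 90C33.

## 1. Introduction

Nonnegative least squares and $\ell_1$-regularized signal reconstruction can both be written as the constrained equation

$$E(x):=\min\{x,\,Dx+c\}=0,\qquad x\in\mathcal C=R^n_+, \tag{1.1}$$

where $D$ is symmetric positive semidefinite and the minimum is componentwise [15]. Since the work of Xiao and Zhu [16], this has been a standard application of CGP methods, which combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [14]. The theory of these methods concerns convergence and its rate; see [8] for a recent example.

Li and Wang [11] proposed a relaxed-inertial CGP algorithm based on a modification of the Hager–Zhang parameter [7], and applied it to (1.1). Their experiments have a feature that convergence theory does not explain. On their Problems 5.1, 5.5 and 5.9, which are solved by the vertex of the orthant, all 120 runs of their algorithm end with a residual of exactly zero. This suggests a question: *when does the algorithm produce exact zeros, and does it do so in sparse reconstruction?*

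Finite identification of the support is well understood for other methods. Burke and Moré [5] treated active constraints at nondegenerate solutions. Johnstone and Moulin [9] and Liang, Fadili and Peyré [12] treated inertial forward-backward methods, and Bareilles and Iutzeler [3] showed that inertia can temporarily undo identification. In these results a positive multiplier $(Dx_*+c)_i$ presses the iterate against the bound. The minimum in (1.1) discards that multiplier, so the results do not apply to a CGP step. Finite convergence through overshooting is known for convex feasibility [4, 10], but under Slater-type conditions. We know of no identification theorem for CGP iterates. (Near a strictly complementary solution, the auxiliary point $x-E(x)$ has the correct support. Our question concerns the iterates themselves.)

For the algorithm of [11], an accepted unit step gives the spurious entries no first-order correction. They are corrected only when the line search backtracks, and they then lose a fraction close to $\varpi\rho$. Inertia multiplies this loss by $1+t+t^2+\cdots$. The entries should therefore reach zero when $\varpi\rho/(1-t)>1$. We prove the following, assuming strict complementarity, $\rho\le1/2$ and a line search constant $s\le1/4$.

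- ♠ For small $\|D\|$ and nearby starts in an explicit cone, $t_*=1-\varpi\rho+O(s)$ is the exact threshold for finite identification (Theorem 4.3). It does not depend on the dimension or the conditioning.
- ♠ For an explicit range of $\|D\|$, and $t$ above a slightly larger threshold, every nearby feasible start reaches the exact support. With a truncated conjugate parameter, the spurious entries of every run converging to the solution are $O(t^k)$ (Theorem 4.4).
- ♠ For separable equations started near a vertex solution, the threshold is lower. The parameters of [11] lie between the two thresholds: they give exact local termination on two of its test problems, but can give permanently dense iterates in sparse reconstruction (Section 5).

Section 2 derives two properties of the search direction, and Section 3 states the algorithm. Section 4 contains the main results, Section 5 applies them to the problems of [11], and Section 6 concludes.

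## 2. Properties of the search direction

Let $\Delta_k=x_k-x_{k-1}$ and $t\in[0,1)$. The inertial point of [11] is

$$v_k=x_k+t_k\Delta_k,\qquad t_k=\min\Big\{t,\frac1{k^2\|\Delta_k\|}\Big\}, \tag{2.1}$$

with $t_k=t$ if $\Delta_k=0$. Put $g_k=E(v_k)$ and $h=g_k-g_{k-1}$. The direction is $d_k=-g_k+e_k$, where $e_k=\beta_kd_{k-1}$ and

$$\beta_k=\frac{(h^Tg_k)(h^Td_{k-1})-2\|h\|^2g_k^Td_{k-1}}{\max\{\mu\|h\|^2\|d_{k-1}\|(\|d_{k-1}\|+1),\ (h^Td_{k-1})^2\}},\qquad \mu>\tfrac12. \tag{2.2}$$

We set $d_{-1}=0$, and $\beta_k=0$ if $k=0$ or the denominator vanishes. The *truncated version* uses $\max\{\beta_k,0\}$ instead, a device due to Powell (see [6]). Our statements cover both versions unless one is specified.

The numerator of (2.2) has modulus at most $3\|h\|^2\|g_k\|\|d_{k-1}\|$. Because of the term $+1$ in the denominator,

$$|\beta_k|\le \frac3\mu\|g_k\|. \tag{2.3}$$

Thus the conjugate term is of second order near a solution. This feature of (2.2) underlies our analysis.

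We also need the sign of $\beta_k$. The numerator is linear in $d_{k-1}=-g_{k-1}+e_{k-1}$, and its value at $-g_{k-1}$ is

$$\|g_k\|^2\|g_{k-1}\|^2-(g_k^Tg_{k-1})^2+\|h\|^2g_k^Tg_{k-1}\ \ge\ \|h\|^2g_k^Tg_{k-1}.$$

Consequently,

$$g_k^Tg_{k-1}\ge3\|g_k\|\|e_{k-1}\|\quad\Longrightarrow\quad\beta_k\ge0. \tag{2.4}$$

## 3. Algorithmic framework

We use the algorithm of [11] on $\mathcal C=R^n_+$ with stopping tolerance zero. The projection onto $\mathcal C$ is written $[\cdot]_+$.

**Algorithm 3.1** (Li and Wang [11]).

**Step 0.** Choose $x_{-1}=x_0$, $t\in[0,1)$, $\mu>1/2$, $\sigma,\rho\in(0,1)$, $0<\eta_1<\eta_2$ and $\varpi\in(0,2)$. Set $k=0$.

**Step 1.** Form $v_k$. Stop if $E(x_k)=0$ or $E(v_k)=0$. Otherwise form $d_k$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$-E(v_k+\alpha d_k)^Td_k\ge\sigma\alpha\max\{\eta_1,\min\{\|E(v_k+\alpha d_k)\|,\eta_2\}\}\,\|d_k\|^2. \tag{3.1}$$

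**Step 3.** With $w_k=v_k+\alpha_kd_k$, set

$$x_{k+1}=[v_k-\varpi\lambda_kE(w_k)]_+,\qquad\lambda_k=\frac{E(w_k)^T(v_k-w_k)}{\|E(w_k)\|^2}.$$

Increase $k$ by one and return to Step 1.

*Remark 3.2.* Write $s=\sigma\eta_1$. The parameters published in [11] are

$$t=0.35,\qquad\varpi=1.9,\qquad\rho=0.32,\qquad s=10^{-7}. \tag{3.2}$$

*Remark 3.3.* Let $L=\|D\|$. Since $E(x)=x-[(I-D)x-c]_+$, the map $E$ is monotone when $L\le2$. If (1.1) is also solvable, every infinite run converges to a solution [11, Theorem 4.6]. Multiplying $(D,c)$ by a positive number does not change the solutions, so $L$ acts as a step size that the user may choose.

## 4. Theoretical analysis of support identification

In this section $E$ is the map (1.1). We use the following hypotheses.

**Hypothesis H1.** $\rho\le1/2$ and $s\le1/4$.

**Hypothesis H2.** $x_*$ is a strictly complementary solution: the sets $S=\{i:x_{*,i}>0\}$ and $N=\{i:(Dx_*+c)_i>0\}$ partition the indices.

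**Hypothesis H3.** $L\le1/2$, $\ \rho(\varpi+L^2/3)<1$, and $\ \varpi L(1-t+2t^2)<2(1-t)^2$.

Under H1 we have $\varpi\rho<1$, so H3 holds for all small $L$. Under H2, near $x_*$,

$$E(x)=J(x-x_*),\qquad\text{where }(J\xi)_S=(D\xi)_S,\quad(J\xi)_N=\xi_N. \tag{4.1}$$

With $\kappa=\rho/(1-\rho)\le1$, define

$$\Gamma(A,B)=\frac{\varpi\rho\,(1+\kappa A)}{1+2\kappa A+\kappa^2B^2},\qquad\gamma(L)=\Gamma(s,L+\sqrt s),\qquad t_*=1-\gamma(0).$$

Then $0<t_*-(1-\varpi\rho)<2s$. For the parameters (3.2), $t_*=0.392$ to seven decimal places.

We also put

$$r_k=(I-J)g_k,\qquad A_k=\frac{r_k^Tg_k}{\|g_k\|^2},\qquad B_k=\frac{\|r_k\|}{\|g_k\|},\qquad u_k=v_k-x_{k+1},$$

$$Z_k=\|g_k\|+\|\Delta_k\|,\qquad\varepsilon_k=\|x_k-x_*\|+\|x_{k-1}-x_*\|+\|d_{k-1}\|.$$

In the two lemmas, $o(\cdot)$ refers to $\varepsilon_k\to0$. The letters $K$ and $\nu$ denote positive constants, independent of $k$, that may change from line to line.

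**Lemma 4.1.** *Suppose that* H1–H3 *hold and $\varepsilon_k$ is small enough. Then $\alpha_k\in\{1,\rho\}$, $0<\lambda_k\le K$, $\|u_k\|\le3\|g_k\|$, and*

$$u_{k,S}=\varpi\lambda_kE_S(w_k),\qquad x_{k+1,N}=\big[(1-\gamma_k)v_{k,N}-\varpi\lambda_k\alpha_ke_{k,N}\big]_+, \tag{4.2}$$

*where $\gamma_k=\varpi\lambda_k(1-\alpha_k)$. Moreover:*

*(i) at a unit step ($\alpha_k=1$), $A_k\ge s-o(1)$, $\lambda_k=A_k/B_k^2+o(1)$ and $\gamma_k=0$;*

*(ii) at a short step ($\alpha_k=\rho$), $A_k\le s+o(1)$, $\gamma_k=\Gamma(A_k,B_k)+o(1)$ and $\gamma(L)-o(1)\le\gamma_k\le1-\nu$.*

*Proof.* By (2.3), $e_k=o(\|g_k\|)$. By (4.1), for $0\le\alpha\le1$,

$$E(v_k+\alpha d_k)=(1-\alpha)g_k+\alpha r_k+\alpha Je_k. \tag{4.3}$$

The maximum in (3.1) equals $\eta_1$, so the test reads $1-\alpha+\alpha A_k+o(1)\ge s\alpha$. Since $r_{k,N}=0$ and $r_{k,S}=g_{k,S}-(Dg_k)_S$, we have $|A_k|\le B_k\le1+L$ and

$$|A_k-B_k^2|\le LB_k,\qquad\Big|A_k-\frac{\|g_{k,S}\|^2}{\|g_k\|^2}\Big|\le L. \tag{4.4}$$

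Hence $A_k\ge-L^2/4\ge-1/16$, and $\alpha=\rho$ always passes the test. The test with $\alpha=1$ gives the stated bounds on $A_k$.

Substituting (4.3) into Step 3 gives the formulas for $\lambda_k$ and $\gamma_k$. Their denominators are bounded away from zero, because $B_k\ge s-o(1)$ at a unit step and $1+2\kappa A_k\ge7/8$. The projection does not act on the coordinates in $S$, so (4.2) follows.

At a short step, (4.4) gives $B_k\le L+\sqrt s+o(1)$. On $[-1/16,s]\times[0,L+\sqrt s]$ we have $\kappa B\le1$, so $\Gamma$ is nonincreasing in both arguments there. Thus $\gamma_k\ge\gamma(L)-o(1)$. Also,

$$\kappa A_k+\kappa^2B_k^2\ge\kappa\big((1+\kappa)B_k^2-LB_k\big)\ge-\rho L^2/4.$$

Therefore

$$\frac{\varpi\rho}{\Gamma(A_k,B_k)}=1+\frac{\kappa A_k+\kappa^2B_k^2}{1+\kappa A_k}\ge1-\frac{\rho L^2}3>\varpi\rho,$$

which gives $\gamma_k\le1-\nu$. Finally, $\|u_{k,S}\|\le\varpi\|d_k\|$ and $\|u_{k,N}\|\le\|g_{k,N}\|+o(\|g_k\|)$, so $\|u_k\|\le3\|g_k\|$. □

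The cap in (2.1) could weaken the inertia. The next lemma shows that it becomes inactive. Step 1 of the proof is the energy argument of Alvarez and Attouch [1], carried out in the seminorm of $D$. The last condition in H3 is the usual inertia–relaxation condition (see [2]) with $\varpi L$ in place of $\varpi$.

**Lemma 4.2.** *Suppose that* H1–H3 *hold. There are $\bar\varepsilon,K>0$ and $\zeta\in(0,1)$ such that, if $x_m\ge0$ and $\varepsilon_m\le\bar\varepsilon$, then all later iterations satisfy*

$$\varepsilon_k\le K\varepsilon_m,\qquad Z_k\le K\zeta^{k-m}Z_m.$$

*Proof.* We build a Lyapunov function for indices with $x_k\ge0$ and $\varepsilon_k$ small.

*Step 1.* Let $\|\xi\|_D^2=\xi^TD\xi$ and $\phi_k=\|x_k-x_*\|_D^2$. For $a\ge0$,

$$\|x_k+a\Delta_k-x_*\|_D^2=\phi_k+a(\phi_k-\phi_{k-1})+a(1+a)\|\Delta_k\|_D^2. \tag{4.5}$$

Let $\Theta_k=t_k+t_kt_{k+1}+\cdots\le t/(1-t)$, taking $t_j=0$ after the end of a finite run. With $\omega_k=1+\Theta_{k+1}$, we have $\Theta_k=t_k\omega_k$ and $\Theta_{k+1}\le t\omega_k$. Define

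$$V_k=\phi_k+\Theta_k(\phi_k-\phi_{k-1})+\frac{L(1+t)}{1-t}\Theta_k\|\Delta_k\|^2.$$

By (4.5), $V_k\ge\|x_k+\Theta_k\Delta_k-x_*\|_D^2$. Since $\Delta_{k+1}=t_k\Delta_k-u_k$, convexity gives

$$\|\Delta_{k+1}\|^2\le t_k\|\Delta_k\|^2+\frac{\|u_k\|^2}{1-t}, \tag{4.6}$$

and hence

$$\Theta_{k+1}\|\Delta_{k+1}\|^2\le t\Theta_k\|\Delta_k\|^2+\frac{t\,\omega_k}{1-t}\|u_k\|^2.$$

By (4.5) with $a=t_k$,

$$\phi_{k+1}-\phi_k-t_k(\phi_k-\phi_{k-1})=t_k(1+t_k)\|\Delta_k\|_D^2-2u_k^TD(v_k-x_*)+\|u_k\|_D^2.$$

Multiplying this identity by $\omega_k$ and using the preceding inequality, we obtain

$$V_{k+1}-V_k\le\omega_k\big(-2u_k^TD(v_k-x_*)+L\Pi\|u_k\|^2\big),\qquad\Pi=\frac{1-t+2t^2}{(1-t)^2}. \tag{4.7}$$

*Step 2.* The seminorms $\|J\xi\|$ and $\|\xi\|_D+\|\xi_N\|$ have the same kernel, so they are equivalent. In particular, $\|D(v_k-x_*)\|\le K\|g_k\|$. We claim that

$$V_{k+1}-V_k\le-\nu\|g_k\|^2+K\|u_{k,N}\|^2. \tag{4.8}$$

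At a unit step, the coordinates in $S$ contribute

$$-\big(\varpi(2-\varpi L\Pi)A_k^2/B_k^2+o(1)\big)\|g_k\|^2\le-\nu\|g_k\|^2$$

to the bracket in (4.7). Those in $N$ contribute at most $K\|g_k\|\|u_{k,N}\|$, and Young's inequality gives (4.8).

At a short step, (4.4) gives $\|g_{k,S}\|^2\le(3/4+o(1))\|g_k\|^2$. By (4.2),

$$\|u_{k,N}\|\ge\gamma_k\|g_{k,N}\|-o(\|g_k\|)\ge\nu\|g_k\|.$$

The right side of (4.7) is at most $K\|g_k\|^2$, so (4.8) holds again.

*Step 3.* Let $P_k=\|[\Delta_{k,N}]_+\|_1$. From (4.2), $x_k\ge0$ and $0\le\gamma_k\le1$, we get $P_{k+1}\le tP_k+o(\|g_k\|)$. Thus $U_k=\|x_{k,N}\|_1+2tP_k/(1-t)$ satisfies

$$U_{k+1}+\|\Delta_{k+1,N}\|_1=\|x_{k,N}\|_1+\frac{2P_{k+1}}{1-t}\le U_k+o(\|g_k\|).$$

Put $W_k=4U_k^2+2\|\Delta_{k,N}\|^2$. Squaring the last inequality and using $U_k\le KZ_k$ gives

$$W_{k+1}-W_k\le-2\|\Delta_{k,N}\|^2-2\|\Delta_{k+1,N}\|^2+o(Z_k^2)\le-\|u_{k,N}\|^2+o(Z_k^2). \tag{4.9}$$

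*Step 4.* Let $\Lambda_k=V_k+K_1W_k+\nu_1\|\Delta_k\|^2$, with $K_1$ large and $\nu_1>0$ small. By (4.6), (4.8) and (4.9), $\Lambda_{k+1}\le\Lambda_k-\nu Z_k^2$. The equivalence of seminorms gives $\nu Z_k^2\le\Lambda_k\le KZ_k^2$. Hence $Z_k\le K\zeta^{k-m}Z_m$ as long as the preceding $\varepsilon_j$ remain small. Summing the bounds on $\|\Delta_j\|$ and using $\|d_j\|\le2\|g_j\|$ gives $\varepsilon_k\le K\varepsilon_m$. For small $\bar\varepsilon$ this closes the induction. □

We use Lemma 4.2 in two situations. If $x_0\ge0$ is close to $x_*$, then $t_k=t$ for all $k$ and $\sum|\beta_k|$ is as small as we wish. If an infinite run converges to $x_*$, the same holds from some index on.

In either situation, for $i\in N$, the numbers $(y_k,\hat y_k,\delta_k)=(x_{k,i},v_{k,i},d_{k,i})$ satisfy

$$\begin{aligned}\hat y_k&=(1+t)y_k-ty_{k-1},\qquad\delta_k=-\hat y_k+\beta_k\delta_{k-1},\\ y_{k+1}&=\big[(1-\gamma_k)\hat y_k-\varpi\lambda_k\alpha_k\beta_k\delta_{k-1}\big]_+.\end{aligned} \tag{4.10}$$

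We record three consequences.

**(C1)** The recursion is positively homogeneous, and its coefficients do not depend on $i$. For a feasible start near $x_*$ with $x_{0,N}\ne0$, the blocks $x_{k,N},v_{k,N},d_{k,N}$ are therefore multiples of $x_{0,N}/\|x_{0,N}\|$, and the multipliers satisfy (4.10).

**(C2)** Call $k$ a *switch-off* if $y_{k+1}=0$ and $\delta_k\ge0$. If also $\beta_j\ge0$ for all $j>k$, then by induction $y_j=0$ and $\delta_j\ge0$ for all $j>k$.

**(C3)** As long as the ratios $q_k=y_k/y_{k-1}$ stay above a positive constant, the equation for $\delta_k$ and the smallness of $\beta_k$ give $\delta_{k-1}=O(y_k)$. Hence

$$q_{k+1}=\big[(1-\gamma_k)\psi(q_k)+O(|\beta_k|)\big]_+,\qquad\psi(q)=1+t-\frac tq. \tag{4.11}$$

Since $\psi(q)-1=t(q-1)/q$, the fixed point $1$ is attracting. Along a string of unit steps that starts with $q_k$ near $1$, the sum $\sum|q_j-1|$ is bounded independently of the length of the string, so $y_j\ge\nu y_k$. Such a string must be finite, because $Z_j\to0$.

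**Theorem 4.3.** *Suppose that* H1 *holds and $t\ne t_*$, and let $\theta=\sqrt{s/(1-s)}$. There is $L_0>0$, depending only on $t,\varpi,\rho,s$, with the following property. Let* H2 *hold and $L\le L_0$. Then for every $x_0\ge0$ sufficiently close to $x_*$ with*

$$\|E_S(x_0)\|\ge\theta\|x_{0,N}\|>0, \tag{4.12}$$

*the run is infinite, and:*

*(a) if $t<t_*$, then $\operatorname{supp}x_k=\operatorname{supp}x_0\ne S$ for all $k$, and $\liminf\|x_{k,N}\|/\|g_k\|>0$;*

*(b) if $t>t_*$, then $\operatorname{supp}x_k=S$ for all large $k$.*

Condition (4.12) holds on an open cone of feasible starts near $x_*$ whenever $N\ne\emptyset$ and $D_{SS}\ne0$.

*Proof.* We choose a small $\epsilon>0$, then $L_0$, and then the neighbourhood of $x_*$. In this proof, $o(1)$ denotes a term that the last two choices make as small as we wish, uniformly in $k$. The constants in $O(\cdot)$ depend only on $t,\varpi,\rho,s$.

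We may assume H3. By Lemma 4.2, $x_{k,S}>0$ throughout. We use the multipliers from (C1), so that $y_k=\|x_{k,N}\|$, and put $G_k=\|g_{k,S}\|$.

*Step 1: which steps are short.* By (4.4), both $A_k$ and $B_k^2$ equal $G_k^2/(G_k^2+\hat y_k^2)+o(1)$. Lemma 4.1 gives

$$G_k\ge(\theta-o(1))|\hat y_k|\ \text{ at a unit step},\qquad G_k\le(\theta+o(1))|\hat y_k|\ \text{ at a short step}. \tag{4.13}$$

*Step 2: $g_{k,S}$ varies slowly.* Suppose that $\theta|\hat y_j|\le2G_j$ for all $j\le k$. For these $j$,

$$\|\Delta_{j+1}\|\le t\|\Delta_j\|+K_0G_j,\qquad\|g_{j+1,S}-g_{j,S}\|\le L(2\|\Delta_{j+1}\|+\|\Delta_j\|),$$

where $K_0=3(1+2/\theta)$. For small $L_0$, induction from $\Delta_0=0$ gives

$$\|\Delta_{k+1}\|\le\frac{2K_0}{1-t}G_{k+1},\qquad\|g_{k+1,S}-g_{k,S}\|=O(L)\,G_k. \tag{4.14}$$

The supposition will hold at every index considered below. In particular, $E_S(v_k)$ and $E_S(x_k)$ never vanish, so the run is infinite.

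*Step 3: one short step.* Call $k$ *quiet* if $y_k>0$, $|q_k-1|\le\epsilon$ and $G_k\ge(1-2\epsilon)\theta\hat y_k$. By (4.12), the index $0$ is quiet.

If a unit step is taken at a quiet index $k$, then (4.11) gives $|q_{k+1}-1|\le\epsilon$ and $\hat y_{k+1}\le(1+\epsilon+o(1))\hat y_k$. By (4.13) and (4.14), $k+1$ is quiet. By (C3), a short step is therefore eventually taken at a quiet index $k$.

At that index, $A_k$ and $B_k^2$ equal $s+O(\epsilon)$. Hence $y_{k+1}=(1-\gamma')y_k$ with $\gamma'=\gamma(0)+O(\epsilon)$. Define

$$Y_j(\gamma)=1-\gamma\,\frac{1-t^j}{1-t}.$$

Consider a bounded number of subsequent indices $k+j$, $j\ge1$. While the steps are unit steps and the projection is inactive, (4.10) gives

$$\frac{y_{k+j}}{y_k}=Y_j(\gamma')+o(1),\qquad\frac{\hat y_{k+j}}{y_k}=Y_{j+1}(\gamma')+o(1). \tag{4.15}$$

These steps are indeed unit steps, by induction and (4.13), because

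$$G_{k+j}\ge(1-O(\epsilon))\theta y_k,\qquad|\hat y_{k+j}|\le\big(\max\{1-\gamma(0),t\}+O(\epsilon)\big)y_k.$$

*Step 4: the case $t<t_*$.* For small $\epsilon$, the numbers $Y_j(\gamma')$ are bounded below by a positive constant, since $\gamma(0)<1-t$. Choose $M\ge2$, before choosing $L_0$, so that $|Y_M(\gamma')/Y_{M-1}(\gamma')-1|\le\epsilon/2$ for all such $\gamma'$. Then (4.15) holds for $j\le M$, and $k+M$ is quiet. Repeating Step 3 shows that $y_j>0$ for all $j$. By (C1), the support never changes.

At each short step $m$ we have $Z_m=O(y_m)$. Until the next short step, (4.15) and (C3) give $y_j\ge\nu y_m$, while Lemma 4.2 gives $\|g_j\|\le KZ_m$. This proves (a).

*Step 5: the case $t>t_*$.* Let $p\ge2$ be the first index with $Y_p(\gamma(0))\le0$. Then (4.15) holds for $j\le p-1$, and $y_{k+p}=O(\epsilon)y_k$. Therefore

$$\hat y_{k+p}=-\big(tY_{p-1}(\gamma(0))+O(\epsilon)\big)y_k<0.$$

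The conjugate term is $o(y_k)$, so $k+p$ is a switch-off.

Suppose that $j>k+p$, $y_j=0$, $\delta_{j-1}\ge0$ and $\hat y_{j-1}\le0$. Then $\hat y_j=-ty_{j-1}\le0$. It is $O(\epsilon)y_k$ for $j=k+p+1$ and zero afterwards, so Step 2 continues to apply. Hence

$$g_j^Tg_{j-1}\ge g_{j,S}^Tg_{j-1,S}\ge\tfrac12G_jG_{j-1}\ge\nu\|g_j\|\|g_{j-1}\|.$$

Since $e_{j-1}=o(\|g_{j-1}\|)$, (2.4) gives $\beta_j\ge0$. By (4.10), $y_{j+1}=0$ and $\delta_j\ge0$. Induction proves (b). □

The next theorem replaces $L_0$ by explicit conditions and removes (4.12).

**Theorem 4.4.** *Suppose that* H1–H3 *hold and $t>1-\gamma(L)$.*

*(a) Every infinite run from a point $x_0\ge0$ sufficiently close to $x_*$ contains an iterate with support $S$. In the truncated version, all but finitely many iterates have support $S$.*

*(b) Let an infinite run from any starting point converge to $x_*$. For each $i\in N$, either $x_{k,i}=0$ infinitely often or $x_{k,i}=O(t^k)$. In the truncated version, $\|x_{k,N}\|=O(t^k)$.*

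*Proof.* Note that $t>0$. Fix $i\in N$ and use (4.10), for all $k$ in (a) and for large $k$ in (b). Call $k$ *regular* if

$$|\beta_k\delta_{k-1}|\le\epsilon_0(y_k+y_{k-1}),$$

where $\epsilon_0>0$ is a small constant.

Let $k$ be regular. If $y_k\le ty_{k-1}/4$, then $\hat y_k\le-t(y_k+y_{k-1})/4$. Since $1-\gamma_k\ge\nu$ and $\lambda_k\le K$, the index $k$ is a switch-off when $\epsilon_0$ is small. If instead $y_k>ty_{k-1}/4$, then $|\delta_k|\le Ky_k$, so $k+1$ is regular.

Suppose that some index is regular and no switch-off occurs from that index on. Then $q_k>t/4$ from there on, and (4.11) holds from the next index. This forces $\psi(q_k)>0$, so

$$q_{k+1}\le\psi(q_k)+K|\beta_k|,\qquad[q_{k+1}-1]_+\le t[q_k-1]_++K|\beta_k|. \tag{4.16}$$

Fix $\nu>0$. Once the $|\beta_j|$ are small enough, no $q_k$ can lie in $(0,t-\nu]$. Indeed,

$$\psi(q)-q=-\frac{(1-q)(t-q)}q$$

is bounded above by a negative constant on that interval, so the ratios would fall below $t/4$. In particular, a short step is impossible whenever $[q_k-1]_+$ is small, because it would give $q_{k+1}\le1-\gamma(L)+o(1)$.

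(a) The claim is immediate if $x_{0,N}=0$. Otherwise take $i$ with $y_0>0$. The index $0$ is regular and $q_0=1$. Without a switch-off, (4.16) keeps $[q_k-1]_+$ small, so every step is a unit step. This contradicts (C3). Hence a switch-off occurs, simultaneously for all $i\in N$ by (C1). In the truncated version it is permanent by (C2).

(b) Suppose first that only finitely many indices are regular. Then $y_k+|\delta_k|\le K|\beta_k||\delta_{k-1}|$ for large $k$, so $y_k$ decays faster than every geometric sequence.

Suppose next that there are infinitely many switch-offs. Then $y_k=0$ infinitely often, and in the truncated version $y_k=0$ for all large $k$.

In the remaining case (4.16) holds eventually. Thus $\limsup q_k\le1$, $\liminf q_k\ge t$, and all late steps are unit steps. If $\limsup q_k>t$, the ratios would enter any given neighbourhood of $1$, since $\psi(q)>q$ on $(t,1)$. This contradicts (C3), so $q_k\to t$. From $\psi(q)-t=(q-t)/q$ we obtain, for large $k$,

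$$|q_k-t|\le\frac{1+t}2|q_{k+1}-t|+K|\beta_k|.$$

Summation gives $\sum|q_k-t|<\infty$, and hence $y_k=O(t^k)$. □

*Remark 4.5.* The threshold $1-\gamma(L)$ exceeds $t_*$ by $O(L^2+L\sqrt s)$. For $t<t_*$ and small $L$, both parts of Theorem 4.4 fail: Theorem 4.3(a) and (4.14) give runs with $\|x_{k,N}\|\ge\nu(1-O(L))^k$.

With the published $\varpi,\rho,s$, Theorem 4.4 applies to $t=0.4$ for all $L\le1/8$, and to $t=0.5$ for all $L\le1/4$.

## 5. Applications

This section treats the two kinds of problem tested in [11]. Its conclusions are proved, and no numerical experiments are reported.

### 5.1. Constrained nonlinear equations with a vertex solution

At a vertex there is no slowly converging support to separate the corrections. The relevant threshold is then the familiar critical damping value of a momentum recursion (see [13]).

Let $E_i(x)=\varphi(x_i)$, with $\varphi(0)=0$ and $\varphi'(0)=a>0$. Let $\alpha$ be the largest element of $\{1,\rho,\rho^2,\dots\}$ with $\alpha(a+s)\le1$. Assume that this inequality is strict and that $\gamma=\varpi\alpha a<1$. Define

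$$X_{-1}=X_0=1,\qquad X_{k+1}=(1-\gamma)\big((1+t)X_k-tX_{k-1}\big).$$

**Proposition 5.1.** *The sequence $\{X_k\}$ has a nonpositive term if and only if $t>(1-\sqrt\gamma)/(1+\sqrt\gamma)$. If its first nonpositive term $X_p$ is negative, then every run from a sufficiently small nonzero $x_0\ge0$ stops at $x_p=0$.*

*Proof.* The ratios $X_k/X_{k-1}$ are iterates of the nondecreasing map $(1-\gamma)\psi$. This map has a fixed point in $(0,1)$ exactly when $(1-\gamma)(1+t)^2\ge4t$, and the ratios then stay above it. Otherwise they decrease by at least a fixed amount while they are positive. This proves the first claim.

Put $\hat X_k=X_{k+1}/(1-\gamma)$, which is nonzero for $k<p$. We argue by induction as $x_0\to0$, with all estimates componentwise. We have $t_k=t$, $v_k=(\hat X_k+o(1))x_0$ and, by (2.3), $d_k=(-a\hat X_k+o(1))x_0$. For a trial step $\alpha'$, the test (3.1) reads $1-\alpha'a+o(1)\ge s\alpha'$. So $\alpha_k=\alpha$ and $\lambda_k=\alpha/(1-\alpha a)+o(1)$. It follows that $x_{k+1}=[(X_{k+1}+o(1))x_0]_+$, which first vanishes at $k+1=p$. □

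Take the parameters (3.2). Problem 5.1 of [11] has $a=1$, $\gamma=0.608$ and $p=3$. Its Problem 5.5 has $a=5$, $\gamma=0.9728$ and $p=2$. This local result exhibits a mechanism for the exact zeros reported there, although it does not cover the particular starting points used. For $a=1$ the threshold is about $0.124$, so the published value $t=0.35$ lies between the vertex threshold and $t_*\approx0.392$.

### 5.2. Sparse signal reconstruction

Minimizing $\frac12\|Hz-b\|^2+\tau\|z\|_1$ is equivalent to (1.1) in the variable $x=(z^+,z^-)$, with

$$D=\begin{pmatrix}H^TH&-H^TH\\-H^TH&H^TH\end{pmatrix},\qquad c=\begin{pmatrix}\tau\mathbf 1-H^Tb\\ \tau\mathbf 1+H^Tb\end{pmatrix}.$$

The next result shows that identification can fail at a moderate value of $L$, and from the starting signal $H^Tb$ used in [11].

**Proposition 5.2.** *Let $n\ge2$, $H=\frac14I_n$ and $H^Tb=\tau(n+1,\frac14,\dots,\frac14)^T$, so that $L=1/8$ and the minimizer is $(16n\tau,0,\dots,0)^T$. Run Algorithm 3.1 with the parameters (3.2) from $x_0=(H^Tb,0)$. If $\tau>0$ is small enough, the run is infinite and all $n$ entries of the reconstructed signal are positive at every iteration.*

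*Proof.* Formula (4.1), with $S=\{1\}$, is valid wherever $z^-=0$, $0\le z_1^+\le16n\tau$ and $z_j^+\le3\tau/4$ for $j\ge2$. The computations of Lemma 4.1 apply in this region, with $o(1)$ referring to $\tau\to0$. We use $y_k,\hat y_k,q_k,G_k$ as in Theorem 4.3. Here

$$A_k=\frac{15}{16}\cdot\frac{G_k^2}{G_k^2+\hat y_k^2},\qquad B_k^2=\frac{15}{16}A_k.$$

So (4.13) holds with $\theta'=\sqrt{s/(15/16-s)}$ in place of $\theta$, and $|\gamma_k-0.608|<10^{-4}$ at short steps.

We prove by induction that the run stays in the region and that

$$t_k=t,\qquad q_k\ge0.389,\qquad\theta'\hat y_k\le2G_k. \tag{5.1}$$

Let $a_k=16n\tau-x_{k,1}$ and $\hat a_k=16n\tau-v_{k,1}$. While (5.1) holds, (4.2) gives $a_{k+1}/\hat a_k\in[0.88,0.95]$ at both kinds of step. Since $0.88\,\psi(0.8)>0.8$ and $G_k=\hat a_k/16$, both $a_{k+1}/a_k$ and $G_{k+1}/G_k$ lie in $[0.8,0.95]$.

Hence $\|g_k\|$, $|\beta_k|$ and $\|\Delta_{k+1}\|$ are $O(\tau\,0.95^k)$, and the cap stays inactive. By (4.16), $\sum[q_k-1]_+=o(1)$. Thus $y_k\le2y_0$ and $\hat y_{k+1}\le(1+o(1))\hat y_k$, and all iterates and trial points stay in the region.

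It remains to verify the two inequalities in (5.1). Call $k$ quiet if $q_k\ge0.98$ and $G_k\ge0.79\,\theta'\hat y_k$. The index $0$ is quiet, and a unit step at a quiet index leads to a quiet index.

A short step at a quiet index $k$ gives $0.389\le q_{k+1}\le0.393$ and $\hat y_{k+1}\le0.181\,\hat y_k$. For $1\le j\le6$ we then have

$$\hat y_{k+j}\le0.19\,\hat y_k,\qquad G_{k+j}\ge0.79\cdot0.8^6\,\theta'\hat y_k>0.2\,\theta'\hat y_k.$$

By (4.13), these six steps are unit steps. By (4.11), the ratios $q_{k+2},\dots,q_{k+7}$ exceed, respectively,

$$0.45,\quad0.572,\quad0.738,\quad0.875,\quad0.949,\quad0.98.$$

The index $k+7$ follows a unit step, so it is quiet. This closes the induction. Therefore $y_k>0$ and $x_{k,1}>0$ for all $k$, while $z^-$ remains zero. □

## 6. Conclusion

Near a strictly complementary solution of (1.1), the algorithm of Li and Wang corrects spurious entries, to first order, only when its line search backtracks. Inertia decides whether these corrections reach zero. Under H1, for small $\|D\|$ and nearby starts satisfying (4.12), the exact threshold is $t_*=1-\varpi\rho+O(s)$. The published parameters fall just below it, and raising $t$ from $0.35$ to $0.4$ brings problems with $\|D\|\le1/8$ under Theorem 4.4.

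We have not treated $t=t_*$, $\rho>1/2$, degenerate solutions, or matrices outside H3. From arbitrary starting points we have proved the alternatives of Theorem 4.4(b), which are weaker than finite identification.

## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[2] H. Attouch, A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., **184** (2020), 243–287.

[3] G. Bareilles, F. Iutzeler, *On the interplay between acceleration and identification for the proximal gradient algorithm*, arXiv:1909.08944.

[4] R. Behling, Y. Bello-Cruz, A. N. Iusem, D. Liu, L.-R. Santos, *A finitely convergent circumcenter method for the convex feasibility problem*, arXiv:2308.09849.

[5] J. V. Burke, J. J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal., **25** (1988), 1197–1211.

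[6] J. C. Gilbert, J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., **2** (1992), 21–42.

[7] W. W. Hager, H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim., **16** (2005), 170–192.

[8] K. Hamiss, M. Alshahrani, M. N. Syed, *Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity*, arXiv:2605.15570.

[9] P. R. Johnstone, P. Moulin, *Local and global convergence of a general inertial proximal splitting scheme*, arXiv:1602.02726.

[10] V. I. Kolobov, S. Reich, R. Zalas, *Finitely convergent iterative methods with overrelaxations revisited*, arXiv:2102.00471.

[11] D. Li, S. Wang, *A relaxed-inertial CGP algorithm with modified Hager-Zhang-type parameter for constrained nonlinear equations with its application*, J. Math. Computer Sci., **42** (2026), 21–42.

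[12] J. Liang, J. Fadili, G. Peyré, *Activity identification and local linear convergence of forward-backward-type methods*, SIAM J. Optim., **27** (2017), 408–437.

[13] B. O'Donoghue, E. Candès, *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math., **15** (2015), 715–732.

[14] M. V. Solodov, B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, (1999), 355–369.

[15] Y. Xiao, Q. Wang, Q. Hu, *Non-smooth equations based method for $\ell_1$-norm problems with applications to compressed sensing*, Nonlinear Anal., **74** (2011), 3570–3577.

[16] Y. Xiao, H. Zhu, *A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing*, J. Math. Anal. Appl., **405** (2013), 310–319.
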